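# Rigidity of Tilt Stability on Riemannian Manifolds and Prox-Regular Feasible Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which changes of variables preserve tilt stability. Consider a bijection, not assumed continuous, between Riemannian manifolds of dimension at least two. We prove that it preserves the tilt stability of all extended-real-valued functions at one given point if and only if it is a $C^{1,1}$ diffeomorphism near that point. It also preserves all moduli there exactly when its derivative is an isometry. These facts follow from a classification of the bijections from a prox-regular feasible set onto an arbitrary set that preserve tilt stability at a point. Unless the tangent cone is a line, they are the locally bi-Lipschitz maps that preserve midpoints up to second order. We also characterize the bi-Lipschitz maps between prox-regular sets that transfer tilt stability in one direction, and these can be nondifferentiable. As an application, we show that tilt stability and its modulus on a prox-regular set depend only on the intrinsic length metric of that set.

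**Keywords:** Riemannian tilt stability, change of variables, prox-regular sets, $C^{1,1}$ diffeomorphisms, rigidity

**MSC Classification:** 49J53, 90C31, 53C24

## 1 Introduction

Let $M$ be a Riemannian manifold, let $X\subset M$ be a feasible set, and consider the problem
$$\min_{x\in X} f(x), \tag{1.1}$$
where $f:X\to\overline{\mathbb R}:=\mathbb R\cup\{\infty\}$. In a Euclidean space, a local minimizer is tilt stable if it moves in a unique and Lipschitz way when a small linear function is subtracted from $f$ [2]. A manifold carries no distinguished linear functions. Shi and Chao [1] take those of normal coordinates at the minimizer $\bar x$, which leads to
$$\min_{x\in X}\ f(x)-\langle v,\exp_{\bar x}^{-1}(x)\rangle . \tag{1.2}$$
Other choices are equally natural. One could use a retraction, an embedding into a Euclidean space, or a reformulation with auxiliary variables. Each choice transports (1.1) to another set by a bijection $\varphi:X\to Y$ and tilts the problem there. This raises a basic question: which choices give the same notion? Equivalently, what geometric structure does tilt stability require, and how much of that structure does it determine?

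The goal of this paper is to answer this question for prox-regular feasible sets. These include manifolds, closed convex sets, and the feasible sets of Riemannian nonlinear programs with $C^2$ data under the metric subregularity constraint qualification [1, Proposition 3.8]. The main result, Theorem 3.9, classifies the bijections that preserve tilt stability at one point for all objectives. It assumes nothing about the regularity of $\varphi$ or of $Y$. Its main consequences are the following.

- On manifolds of dimension at least two, these bijections are exactly the local $C^{1,1}$ diffeomorphisms. Those that preserve the moduli at every point are exactly the Riemannian isometries (Theorem 4.2).
- In dimension at least two, an embedding, a retraction or a splitting of variables gives the same notion exactly when it is of class $C^{1,1}$ and nondegenerate (Corollary 4.3).
- Length-preserving homeomorphisms between prox-regular sets preserve tilt stability and its modulus (Theorem 4.4).
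- Definition (1.2) agrees with the definition in smooth charts for metrics of class $C^{2,1}$. It can disagree for metrics of class $C^{2,\alpha}$, for every $\alpha\in(0,1)$ (Proposition 4.5).

Thus a stability property at a single point forces second-order regularity on a whole neighborhood. Both directions of transfer are needed for this. Theorem 3.8 characterizes transfer in one direction for bi-Lipschitz maps between prox-regular sets, and it admits maps such as $x\mapsto(1+\|x\|_1)x$.

The necessity proof has three steps. We first show that, among tilt stable functions, those for which every nearby point solves a slightly tilted problem can be recognized without coordinates. A gliding hump argument then turns the qualitative hypothesis into a uniform family of convexity inequalities. Finally, we read these inequalities as statements about support functions and compare those for $\varphi$ with those for $\varphi^{-1}$.

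We now discuss related work.

*Tilt stability in Euclidean spaces.* The concept is due to Poliquin and Rockafellar [2]. Its relation to uniform quadratic growth is established in [3, 4], and its relation to variational strong convexity in [5, 6]. Lemma 3.2 below is a version of these results. Bonnans and Shapiro [3, Section 5.1] connect tilt stability with stability under $C^2$ parametrizations, so invariance under smooth coordinate changes is to be expected. Nonlinear programs under metric subregularity are treated in [7].

*Changes of variables in optimization.* For smooth submanifolds and $C^2$ objectives, Riemannian and ambient tilt stability agree by [1, Proposition A.1], which builds on [8]. Levin, Kileel and Boumal [9] study when a smooth parametrization relates local minimizers and critical points of two problems. These works assume that the transformation is smooth. We know of no earlier result that deduces its regularity from the preservation of tilt stability.

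*Rigidity and sets of positive reach.* Prox-regularity is the local form of positive reach [10, 11]. The invariance of positive reach under $C^{1,1}$ diffeomorphisms goes back to Federer [10]. Its independence of the Riemannian metric and its description by lengths of curves are due to Bangert [12] and Lytchak [13]. Our results are in the spirit of the Myers–Steenrod theorem [14] and of the description of order isomorphisms of convex functions by Artstein-Avidan and Milman [15]. The inequalities in Lemma 3.7 are related to the control functions of delta-convex mappings [16].

The paper is organized as follows. Section 2 fixes the definitions. Section 3 classifies the transformations that preserve tilt stability. Section 4 gives the consequences for manifolds and feasible sets, with examples showing that the hypotheses are needed. Section 5 concludes.

## 2 Preliminaries

### 2.1 Riemannian geometry

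Manifolds are finite-dimensional and have no boundary. Metrics are smooth, except in Proposition 4.5. A map is of class $C^{1,1}$ if it is differentiable with locally Lipschitz derivative.

**Definition 1** (tilt stability [1, 2]) Let $X\subset M$ and let $f:X\to\overline{\mathbb R}$ be finite at $\bar x\in X$. We call $f$ *tilt stable* at $\bar x$ if there are neighborhoods $U$ of $\bar x$ in $X$ and $V$ of $0$ in $T_{\bar x}M$ such that
$$S(v):=\operatorname*{argmin}_{x\in U}\{f(x)-\langle v,\exp_{\bar x}^{-1}(x)\rangle\}$$
is single-valued and Lipschitz continuous on $V$, with $S(0)=\bar x$. The infimum of the Lipschitz constants over all such $U,V$ is the *modulus* $\operatorname{tilt}(f)$.

Shrinking $U$ does not change $S$ near $0$. Moreover, $d(\exp_{\bar x}s,\exp_{\bar x}s')/|s-s'|\to1$ as $s,s'\to0$. Hence tilt stability and its modulus can be computed in normal coordinates, where $X\subset\mathbb R^n$ and $\bar x=0$. We also normalize $f(0)=0$.

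### 2.2 Variational analysis

We write $B_r$ for the closed ball of radius $r$ about $0$, and $t^+:=\max\{t,0\}$. A statement holds *near $0$* if it holds whenever all points involved lie in some fixed neighborhood of $0$. The letter $C$ denotes constants that do not depend on these points.

**Definition 2** (prox-regular set) A set $X\subset\mathbb R^n$ is *prox-regular* at $0\in X$ if it is locally closed at $0$ and there is $K_0$ such that
$$\langle z-x,x'-x\rangle\le K_0|z-x|\,|x'-x|^2 \tag{2.1}$$
for all $z$ near $0$, all nearest points $x\in X$ to $z$, and all $x'\in X$ near $0$. A subset of a manifold is prox-regular at $\bar x$ if it is so in normal coordinates.

A locally closed set is prox-regular at $0$ if and only if every point near $0$ has a unique nearest point in it [11, Theorem 1.3]. In that case, let $m(x_0,x_1)$ be the point of $X$ nearest to $(x_0+x_1)/2$. We call it the *midpoint in $X$*. Lemma A.1 shows that, for some $K$,
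$$\Big|m(x_0,x_1)-\frac{x_0+x_1}{2}\Big|\le K|x_0-x_1|^2\qquad\text{near }0. \tag{2.2}$$
The *tangent cone* $T_X$ is the set of limits of $x_j/s_j$ with $x_j\in X$ and $s_j\downarrow0$.

## 3 Transformations Preserving Tilt Stability

Throughout this section, $\varphi:X\to Y$ is a bijection between subsets of Riemannian manifolds, $\bar y=\varphi(\bar x)$ and $\psi:=\varphi^{-1}$.

**Definition 3** (transfer of tilt stability) The map $\varphi$ *pulls back* tilt stability at $\bar x$ if $g\circ\varphi$ is tilt stable at $\bar x$ whenever $g:Y\to\overline{\mathbb R}$ is tilt stable at $\bar y$. It *preserves* tilt stability at $\bar x$ if, in addition, $\psi$ pulls back tilt stability at $\bar y$.

**Lemma 3.1** If $\varphi$ preserves tilt stability at $\bar x$, then $\varphi$ is continuous at $\bar x$ and $\psi$ is continuous at $\bar y$.

*Proof* Suppose that $x_j\to\bar x$ while $\varphi(x_j)$ stays outside a neighborhood of $\bar y$. Let $f$ be $0$ on $\{\bar x,x_1,x_2,\dots\}$ and $\infty$ elsewhere. Then $f$ is not tilt stable, since $\bar x$ is not a strict local minimizer. But $f\circ\psi$ is tilt stable, since $\bar y$ is isolated in its domain. This is a contradiction. The argument for $\psi$ is the same. □

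We may therefore restrict to neighborhoods and use normal coordinates on both sides. From now on $X\subset\mathbb R^n$, $Y\subset\mathbb R^k$ and $\bar x=0$, $\bar y=0$. Tilt stability and prox-regularity always refer to the origin. We write $y_i:=\varphi(x_i)$.

We call $\varphi$ *bi-Lipschitz near $0$* if it maps a neighborhood of $0$ in $X$ onto a neighborhood of $0$ in $Y$ in a bi-Lipschitz way. We denote by $\operatorname{lip}\varphi$ the infimum of the Lipschitz constants of $\varphi$ on neighborhoods of $0$.

For $x_0,x_1\in X$, define a parallelogram and a gap function by
$$\Pi:=\{\alpha y_0+\beta y_1: 0\le\alpha,\beta\le\tfrac12\},\qquad \gamma(z):=\tfrac12|y_0|^2+\tfrac12|y_1|^2-|z|^2 .$$
The function $\gamma$ is concave, so its minimum over $\Pi$ is attained at a vertex. Checking the four vertices gives
$$\gamma(z)\ge\tfrac18|y_0-y_1|^2\quad(z\in\Pi),\qquad \gamma\Big(\frac{y_0+y_1}2\Big)=\tfrac14|y_0-y_1|^2. \tag{3.1}$$

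**Definition 4** (midpoint and parallelogram conditions) Let $X$ be prox-regular. The map $\varphi$ satisfies the *midpoint condition* if
$$\Big|\varphi(m(x_0,x_1))-\frac{y_0+y_1}2\Big|\le C|x_0-x_1|^2\qquad\text{near }0. \tag{M}$$
It satisfies the *parallelogram condition* if, for all $x_0,x_1$ near $0$,
$$|\varphi(m(x_0,x_1))-z|\le C\gamma(z)\qquad\text{for some }z\in\Pi. \tag{P}$$

For bi-Lipschitz maps, (M) implies (P) with $z=(y_0+y_1)/2$.

We begin with two lemmas that relate tilt stability to convexity.

**Lemma 3.2** (convex minorant) Let $f$ be tilt stable on $X$ and let $\kappa>\operatorname{tilt}(f)$. For all small $\epsilon>0$, the function
$$G(x):=\max_{|v|\le\epsilon}\Big\{f(S(v))+\langle v,x-S(v)\rangle+\frac1{2\kappa}|x-S(v)|^2\Big\},\qquad x\in\mathbb R^n,$$
has the following properties.

(a) The function $G-|\cdot|^2/(2\kappa)$ is convex, nonnegative and zero at $0$. The function $G$ is $3\epsilon$-Lipschitz on $B_{\kappa\epsilon}$.

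(b) We have $G\le f$ on $X\cap B_{\kappa\epsilon}$. If $|v|\le\epsilon$, then $G(S(v))=f(S(v))$ and $v\in\partial G(S(v))$.

(c) If $0<\eta\le\epsilon$ and $x\notin S(B_\eta)$, then $G(x)\ge G(x')+\eta|x-x'|$ for some $x'\in S(B_\eta)$.

*Proof* Take $\epsilon$ so small that $S$ is $\kappa$-Lipschitz on $B_{4\epsilon}$ and $X\cap B_{\kappa\epsilon}\subset U$. The convex function
$$f^*(v):=\sup_{x\in U}\{\langle v,x\rangle-f(x)\}=\langle v,S(v)\rangle-f(S(v))$$
has the continuous subgradient selection $S$. It is therefore differentiable inside $B_{4\epsilon}$, with gradient $S$.

For $|v|\le\epsilon$ and $x\in X\cap B_{\kappa\epsilon}$, put $w:=v+(x-S(v))/\kappa\in B_{3\epsilon}$. Then
$$\begin{aligned}f(x)&\ge\langle w,x\rangle-f^*(w)\ge\langle w,x\rangle-f^*(v)-\langle S(v),w-v\rangle-\frac\kappa2|w-v|^2\\&=f(S(v))+\langle v,x-S(v)\rangle+\frac1{2\kappa}|x-S(v)|^2 .\end{aligned}\tag{3.2}$$
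This gives (b). Each quadratic in the definition of $G$ has Hessian $I/\kappa$ and has gradient of norm at most $3\epsilon$ on $B_{\kappa\epsilon}$. The one with $v=0$ is $|x|^2/(2\kappa)$. This gives (a).

For (c), let $v$ maximize $\langle v,x\rangle-f^*(v)$ over $B_\eta$, and put $x':=S(v)$. The gradient $x-x'$ is nonzero, so $|v|=\eta$ and $\langle v,x-x'\rangle=\eta|x-x'|$. Now use $v\in\partial G(x')$. □

**Lemma 3.3** (midpoint convexity) Let $X$ be prox-regular. Let $F:X\to\overline{\mathbb R}$ be finite, continuous and nonnegative near $0$, with $F(0)=0$. Suppose that, for some $\sigma>0$,
$$F(m(x_0,x_1))\le\tfrac12F(x_0)+\tfrac12F(x_1)-\tfrac\sigma8|x_0-x_1|^2\qquad\text{near }0 .$$
Then $F$ is tilt stable and $\operatorname{tilt}(F)\le1/\sigma$.

*Proof* Fix a small $r$, so that $X_r:=X\cap B_r$ is compact. Taking $x_1=0$ gives $F\ge\sigma|\cdot|^2/4$ on $X_r$. Hence any minimizer $x_w$ of $F_w:=F-\langle w,\cdot\rangle$ over $X_r$ satisfies $|x_w|\le4|w|/\sigma$.

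Let $|w|\le\rho$ with $\rho$ small, and put $\sigma':=\sigma-8K\rho$. For $x\in X_r$, the point $x':=m(x_w,x)$ lies in $X_r$. By (2.2),
$$F_w(x)-F_w(x_w)\ge2\big(F_w(x')-F_w(x_w)\big)+\tfrac{\sigma'}4|x-x_w|^2,\qquad |x'-x_w|\ge\tfrac12(1-4Kr)|x-x_w| .$$
We may assume $X_r\ne\{0\}$. Let $c\ge0$ be the infimum of $(F_w(x)-F_w(x_w))/|x-x_w|^2$ over $x\in X_r\setminus\{x_w\}$. The two inequalities give $c\ge\frac12(1-4Kr)^2c+\sigma'/4$. Hence $2c\ge\sigma'/(1+8Kr)$, and $x_w$ is unique.

Adding the resulting growth inequalities for two tilts $w,w'$ gives $|x_w-x_{w'}|\le(1+8Kr)|w-w'|/\sigma'$. Finally, let $r$ and $\rho$ tend to $0$. □

In particular, $|\cdot|^2/2$ is tilt stable on every prox-regular set, with modulus at most $1$.

**Proposition 3.4** (sufficient condition) Let $X$ be prox-regular, and let $\varphi$ be bi-Lipschitz near $0$ and satisfy (P). Then $\varphi$ pulls back tilt stability. If $\varphi$ satisfies (M), then
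$$\operatorname{tilt}(g\circ\varphi)\le(\operatorname{lip}\psi)^2\operatorname{tilt}(g) \tag{3.3}$$
for every tilt stable $g$ on $Y$.

*Proof* Let $g$ be tilt stable with solution map $S$. Fix $\kappa>\operatorname{tilt}(g)$ and $\ell>\operatorname{lip}\psi$. Let $G$ be the minorant of $g$ from Lemma 3.2, with $\epsilon$ so small that $6\epsilon C\kappa<1$ for the constant $C$ in (P).

By Lemma 3.2(a), every $z\in\Pi$ satisfies $G(z)\le\frac12G(y_0)+\frac12G(y_1)-\gamma(z)/(2\kappa)$. Put $F:=G\circ\varphi$ and take $z$ from (P). Near $0$ we obtain
$$F(m(x_0,x_1))\le\tfrac12F(x_0)+\tfrac12F(x_1)-\Big(\frac1{2\kappa}-3\epsilon C\Big)\gamma(z).$$
By (3.1) and Lemma 3.3, $F$ is tilt stable. Under (M) we can take $z=(y_0+y_1)/2$, which gives $\operatorname{tilt}(F)\le\ell^2/(1/\kappa-6\epsilon C)$.

It remains to compare $F$ with $g\circ\varphi$. Choose a small $r$ such that $\varphi(X_r)\subset B_{\kappa\epsilon}$ and $\psi$ is $\ell$-Lipschitz on $\varphi(X_r)$. Then choose $\eta\le\epsilon$ with $\psi(S(B_\eta))\subset X_r$. For small $w$ with $\ell|w|<\eta$, let $x_w$ minimize $F_w$ over $X_r$, and put $y:=\varphi(x_w)$.

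If $y\notin S(B_\eta)$, then Lemma 3.2(c) provides $y'\in S(B_\eta)$ with
$$F_w(x_w)\ge F_w(\psi(y'))+(\eta-\ell|w|)\,|y-y'|>F_w(\psi(y')),$$
which is impossible. So $y\in S(B_\eta)$, and $g(y)=G(y)$. Thus $g\circ\varphi\ge F$ on $X_r$, with equality at $x_w$. The two functions therefore have the same solution map near $0$. Letting $\epsilon\downarrow0$, $\kappa\downarrow\operatorname{tilt}(g)$ and $\ell\downarrow\operatorname{lip}\psi$ gives (3.3). □

For the converse, we single out a class of test functions.

**Definition 5** (tight function) A tilt stable function on $X$ is *tight* if $S(B_\eta)$ is a neighborhood of $0$ in $X$ for every small $\eta>0$.

The function $|\cdot|^2$ is tight on every prox-regular set, because $S(2x)=x$.

**Lemma 3.5** (properties of tight functions) Let $f$ be tilt stable on $X$.

(a) If $f$ is tight, then for all $x,x_0,x_1\in X$ near $0$ and all $\alpha,\beta\ge0$ with $\alpha+\beta\le1$,
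$$f(x)\le\alpha f(x_0)+\beta f(x_1)+|x-\alpha x_0-\beta x_1| . \tag{J}$$

(b) If $f$ is tight and $h:\mathbb R^n\to[0,\infty)$ is convex with $h(x)=o(|x|)$ as $x\to0$, then $f+h$ is tight.

(c) The function $f$ is not tight if and only if some tilt stable function is obtained by strictly lowering $f$ along a sequence of distinct nonzero points $x_j\to0$ and leaving all other values unchanged.

*Proof* (a) Write $x=S(v)$ with $|v|\le1$. Then $f(x')\ge f(x)+\langle v,x'-x\rangle$ for $x'=x_0,x_1,0$. Add these inequalities with weights $\alpha$, $\beta$ and $1-\alpha-\beta$.

(b) Take $G$ from Lemma 3.2. The minimizer $z(v)$ of the strongly convex function $G+h-\langle v,\cdot\rangle$ over $\mathbb R^n$ is Lipschitz in $v$, and $z(0)=0$. Subgradients of $h$ at points tending to $0$ tend to $0$. So for small $v$ there is a small $u\in\partial G(z(v))$.

Since also $u\in\partial G(S(u))$, strong convexity gives $z(v)=S(u)$. Thus $f+h\ge G+h$ near $0$, with equality at $z(v)$. Hence $f+h$ is tilt stable, with solution map $z$. Finally, every $x\in X$ near $0$ equals $S(u)$ for a small $u$. It then equals $z(u+\xi)$ for any $\xi\in\partial h(x)$, and $u+\xi$ is small.

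(c) Suppose that $f$ is not tight. Then there are $\eta>0$ and distinct points $x_j\to0$ in $U\setminus S(B_\eta)$. Uniqueness of minimizers and compactness of $B_\eta$ give
$$f(x_j)>\max_{|v|\le\eta}\{\langle v,x_j\rangle-f^*(v)\}.$$
Lower $f(x_j)$ to a number strictly between the two sides. This does not change $S$ on $B_\eta$.

Conversely, suppose that $f$ is tight and that a lowered function $f'$ is tilt stable. Use a common $U$ and a common open ball $V$ for the two functions. Let $S'$ be the solution map of $f'$, and let $\mu'\le\mu$ be the two optimal value functions. These are concave and finite on $V$, hence continuous.

If $\mu'(v)<\mu(v)$, then $S'(v)$ is one of the $x_j$. If $\mu'(v)=\mu(v)$, then $S(v)$ also solves the lowered problem. In that case $S'(v)=S(v)$, and the value at this point was not lowered. Hence $S'$ takes values in $\{x_j\}$ exactly on the open set $W:=\{\mu'<\mu\}$.

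A continuous map with countable range is locally constant on $W$. So each set $\{S'=x_j\}$ is both open and closed in $V$. It does not contain $0$, so it is empty. Thus $W=\emptyset$. But tightness gives $x_j=S(v_j)$ with $v_j\in V$ for large $j$, and then $v_j\in W$. This is a contradiction. □

**Lemma 3.6** (invariance of tightness) Suppose that either

(1) $\varphi$ preserves tilt stability, or

(2) $\varphi$ is bi-Lipschitz near $0$ and pulls back tilt stability.

Then $g\circ\varphi$ is tight whenever $g$ is tight.

*Proof* In case (1), the criterion in Lemma 3.5(c) is invariant under $\varphi$ by Lemma 3.1.

In case (2), put $f:=g\circ\varphi$ and fix a small $\eta>0$. Since $g$ is tight and $\varphi$ is Lipschitz, all $x$ sufficiently near $0$ satisfy
$$f(x')\ge f(x)-\tfrac\eta2|x-x'|$$
for every $x'$ in a neighborhood of $0$ that does not depend on $\eta$. If such an $x$ were outside $S(B_\eta)$, then Lemma 3.2(b),(c) would give $x'\ne x$ in that neighborhood with $f(x)\ge f(x')+\eta|x-x'|$. These two inequalities are incompatible. □

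The next lemma is a uniform boundedness principle. It is the step that produces constants from a purely qualitative hypothesis.

**Lemma 3.7** (uniform convexity inequalities) Assume (1) or (2) of Lemma 3.6, and let $g$ be tight on $Y$. Then there are $\lambda,\delta>0$ such that, for every unit vector $a\in\mathbb R^k$, the function
$$x\mapsto g(\varphi(x))+\lambda\langle a,\varphi(x)\rangle^+$$
satisfies (J) on $X\cap B_\delta$.

*Proof* Suppose not. We choose positive numbers $\lambda_j,\delta_j,b_j,\eta_j$ and unit vectors $a_j$ inductively.

Given the earlier choices, take $\lambda_j\le2^{-j}\min\{1,\eta_1,\dots,\eta_{j-1}\}$. Take $\delta_j\le1/j$ so small that, on $X\cap B_{\delta_j}$, the function $g\circ\varphi$ is finite and
$$|\varphi|<\min\{1,b_1,\dots,b_{j-1}\}.$$
By assumption there are $a_j$, a triple of points in $X\cap B_{\delta_j}$, and weights for which (J) fails with $\lambda=\lambda_j$ and $a=a_j$. Put
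$$h_j(y):=\lambda_j(\langle a_j,y\rangle-b_j)^+ .$$
If $b_j>0$ is small enough, then $(g+h_j)\circ\varphi$ still violates (J) at this triple. Let $\eta_j>0$ be the amount of the violation.

The sum $h:=\sum_jh_j$ is finite, convex and nonnegative. Each $h_j$ vanishes near $0$ and $\sum_j\lambda_j<\infty$, so $h(y)=o(|y|)$. By Lemmas 3.5(b) and 3.6, the function $(g+h)\circ\varphi$ is tight. It therefore satisfies (J) near $0$.

At the $j$th triple, however, the terms $h_i\circ\varphi$ with $i<j$ vanish. The terms with $i>j$ have a sum in $[0,\eta_j/2]$. So (J) fails at the $j$th triple for every $j$, which is a contradiction. □

Below we use the following fact. For $\alpha,\beta\ge0$, the support function of the parallelogram $[0,\alpha]\,p+[0,\beta]\,q$ is $a\mapsto\alpha\langle a,p\rangle^++\beta\langle a,q\rangle^+$. So a point $y$ lies within distance $e\ge0$ of this parallelogram if
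$$\langle a,y\rangle\le\alpha\langle a,p\rangle^++\beta\langle a,q\rangle^++e\qquad\text{for all unit vectors }a. \tag{3.4}$$

**Theorem 3.8** (transfer in one direction) Let $X$ and $Y$ be prox-regular and let $\varphi$ be bi-Lipschitz near $0$. Then $\varphi$ pulls back tilt stability if and only if it satisfies (P).

*Proof* Sufficiency is Proposition 3.4. For necessity, apply Lemma 3.7 to $g=|\cdot|^2$, and use (J) with $x=m(x_0,x_1)$ and $\alpha=\beta=\frac12$. Put $y:=\varphi(x)$, and let $z$ be the point of $\Pi$ nearest to $y$. We may assume $y\ne z$. Taking $a=(y-z)/|y-z|$ gives
$$\lambda|y-z|\le\gamma(y)+K|x_0-x_1|^2\le\gamma(z)+(|y|+|z|)\,|y-z|+K|x_0-x_1|^2 .$$
Near $0$ we have $|y|+|z|\le\lambda/2$. Also $|x_0-x_1|^2\le C\gamma(z)$ by (3.1). This proves (P). □

We can now prove the main result.

**Theorem 3.9** (classification of transformations preserving tilt stability) Let $X$ be prox-regular at $0$. Let $Y$ be an arbitrary set, and let $\varphi:X\to Y$ be an arbitrary bijection with $\varphi(0)=0$. Consider the following statements.

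(i) The map $\varphi$ preserves tilt stability at $0$.

(ii) The set $Y$ is prox-regular at $0$, the map $\varphi$ is bi-Lipschitz near $0$, and both $\varphi$ and $\psi$ satisfy (P).

(iii) The map $\varphi$ is bi-Lipschitz near $0$ and satisfies (M).

Then (iii) $\Rightarrow$ (ii) $\Leftrightarrow$ (i). If the tangent cone $T_X$ is not a line, all three statements are equivalent.

*Proof* Assume (iii). Then $Y$ is locally closed, and (M) shows that $(y_0+y_1)/2$ is within $C|y_0-y_1|^2$ of $Y$. So $Y$ is prox-regular by Lemma A.1. The midpoint of $y_0,y_1$ in $Y$ is within $C|y_0-y_1|^2$ of $\varphi(m(x_0,x_1))$. Applying the Lipschitz map $\psi$ shows that $\psi$ satisfies (M) too. This proves (ii).

The implication (ii) $\Rightarrow$ (i) follows from Proposition 3.4.

Now assume (i). The function $|\cdot|^2$ is tight on $X$, so $|\psi|^2$ is tight on $Y$ by Lemma 3.6. Apply Lemma 3.7 to $\varphi$ with the function $|\psi|^2$, and to $\psi$ with the function $|\cdot|^2$. We obtain $\lambda,\lambda'>0$ with the following property. For $x,x_0,x_1$ near $0$, with $y:=\varphi(x)$, for all unit vectors $a,b$ and all weights as in (J),
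$$\lambda\big(\langle a,y\rangle^+-\alpha\langle a,y_0\rangle^+-\beta\langle a,y_1\rangle^+\big)\le D+|x-\alpha x_0-\beta x_1|, \tag{3.5}$$
$$\lambda'\big(\langle b,x\rangle^+-\alpha\langle b,x_0\rangle^+-\beta\langle b,x_1\rangle^+\big)\le D+|y-\alpha y_0-\beta y_1|, \tag{3.6}$$
where $D:=\alpha|x_0|^2+\beta|x_1|^2-|x|^2$. We prove the following claims.

**Claim 1:** $\varphi$ is bi-Lipschitz near $0$. Take $\alpha=1$ and $\beta=0$, so that $|D|\le(|x|+|x_0|)|x-x_0|$. Use (3.5) and (3.6) also with $x$ and $x_0$ interchanged, and with $-a$ and $-b$ in place of $a$ and $b$. Since $t=t^+-(-t)^+$, we get
$$\lambda|y-y_0|\le2|D|+2|x-x_0|,\qquad\lambda'|x-x_0|\le2|D|+2|y-y_0| .$$
Near $0$, the term $2|D|$ is at most $\lambda'|x-x_0|/2$. Together with Lemma 3.1, this proves the claim.

In the remaining claims, $x:=m(x_0,x_1)$ and $\Delta:=|x_0-x_1|$. By (2.2), we have $D\le C\Delta^2$ whenever $\alpha,\beta\le\frac12$.

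**Claim 2:** statement (ii) holds. By (3.5) with $\alpha=\beta=\frac12$ and by (3.4), there is $z\in\Pi$ with
$$|y-z|\le C\Delta^2 . \tag{3.7}$$
Therefore
$$|y|^2\le\tfrac12|y_0|^2+\tfrac12|y_1|^2-\gamma(z)+C(|y|+|z|)\Delta^2 .$$
By (3.1) and Claim 1, the function $|\varphi|^2$ satisfies the hypotheses of Lemma 3.3. So it is tilt stable on $X$, and by (i) the function $|\cdot|^2$ is tilt stable on $Y$.

This means that points near $0$ have unique nearest points in $Y$. The set $Y$ is locally closed by Claim 1, so it is prox-regular. Theorem 3.8 now gives (P) for both $\varphi$ and $\psi$.

Call a pair $x_0,x_1$ *$\theta$-separated* if $|sx_0+tx_1|\ge\theta(s|x_0|+t|x_1|)$ for all $s,t\ge0$. This holds with $\theta=\sin(\omega/2)$ if the angle between the two vectors is at most $\pi-\omega$.

**Claim 3:** for each $\theta>0$, the estimate (M) holds for $\theta$-separated pairs, with a constant depending on $\theta$. Write the point in (3.7) as $z=\alpha y_0+\beta y_1$ with $\alpha,\beta\in[0,\frac12]$. Use these weights in (3.6). By (3.4), the point $x$ is within $C\Delta^2$ of $\alpha'x_0+\beta'x_1$ for some $\alpha'\in[0,\alpha]$ and $\beta'\in[0,\beta]$. It is also within $K\Delta^2$ of $(x_0+x_1)/2$. Hence
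$$\theta\Big((\tfrac12-\alpha)|x_0|+(\tfrac12-\beta)|x_1|\Big)\le\big|(\tfrac12-\alpha')x_0+(\tfrac12-\beta')x_1\big|\le C\Delta^2 .$$
Since $|y_i|\le C|x_i|$, the point $z$ is within $C\Delta^2/\theta$ of $(y_0+y_1)/2$. The claim follows from (3.7).

**Claim 4:** if $T_X$ is not a line, then (M) holds for all pairs near $0$. By Claim 3, we need only consider pairs with $\langle x_0,x_1\rangle<0$. For these, $R:=\max\{|x_0|,|x_1|\}\le\Delta\le2R$. If $T_X$ is $\{0\}$ or a ray, there are no such pairs near $0$.

Otherwise, the convex cone $T_X$ (Lemma A.1) contains four pairwise nonparallel unit vectors. Fix $\omega>0$ such that every line through $0$ makes an angle less than $2\omega$ with at most one of them. Then one of the four, say $\zeta$, makes an angle at least $2\omega$ with each of the lines spanned by $x_0$, $x_1$ and $x$. If $x=0$, we ignore it here.

By Lemma A.1, there is $p\in X$ with $p=4R\zeta+o(R)$. For small $R$, the pairs $(x_0,p)$, $(x_1,p)$ and $(x,p)$ are $\sin(\omega/2)$-separated. The points $p_i:=m(x_i,p)=2R\zeta+x_i/2+o(R)$ form an acute pair. Moreover, $m(p_0,p_1)=m(x,p)+O(R^2)$ by (2.2). Applying Claim 3 to these four pairs, and using Claim 1, we obtain
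$$\frac{y+\varphi(p)}2=\frac{\varphi(p_0)+\varphi(p_1)}2+O(R^2)=\frac{y_0+y_1}4+\frac{\varphi(p)}2+O(R^2).$$
Thus $y=(y_0+y_1)/2+O(\Delta^2)$, which proves (iii). □

**Theorem 3.10** (transformation of moduli) Let $X$ be prox-regular at a nonisolated point $0$, and let $\varphi$ satisfy Theorem 3.9(iii). Then (3.3) holds for every tilt stable $g$, with equality for $g=|\cdot|^2/2$. Consequently, $\varphi$ preserves all moduli if and only if $\operatorname{lip}\varphi=\operatorname{lip}\psi=1$.

*Proof* Inequality (3.3) was proved in Proposition 3.4. Let $g=|\cdot|^2/2$, $f:=g\circ\varphi$ and $\kappa>\operatorname{tilt}(f)$. The function $f$ is tight by Lemma 3.6. So $x:=m(x_0,x_1)$ equals $S(v)$, where $v\to0$ as $x_0,x_1\to0$. Using (3.2) and (2.2) for the first inequality below and (M) for the second, we get
$$\Big(\frac1{8\kappa}-o(1)\Big)|x_0-x_1|^2\le\frac{f(x_0)+f(x_1)}2-f(x)\le\frac18|y_0-y_1|^2+o(1)|x_0-x_1|^2 .$$
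Hence $(\operatorname{lip}\psi)^2\le\operatorname{tilt}(f)$. Since $\operatorname{tilt}(g)\le1$, equality holds in (3.3).

The same conclusions hold for $\psi$, which also satisfies (M). Since $\operatorname{lip}\varphi\cdot\operatorname{lip}\psi\ge1$, the last assertion follows. □

**Remark 1** If $\varphi$ is a homeomorphism, every test function used above is lower semicontinuous. In that case it suffices to require Definition 3 for lower semicontinuous functions.

## 4 Rigidity on Manifolds and Feasible Sets

On a convex set, the midpoint condition has a familiar meaning.

**Proposition 4.1** (convex feasible sets) Let $X$ be convex, locally closed at $0$, and of dimension at least two. A bijection $\varphi:X\to Y$ with $\varphi(0)=0$ preserves tilt stability at $0$ if and only if the following two conditions hold:

(a) $\psi$ is continuous at $0$;

(b) near $0$, $\varphi$ is the restriction of a $C^{1,1}$ map, defined on a neighborhood of $0$ in $\operatorname{span}X$, whose derivative at $0$ is injective.

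*Proof* Here $m(x_0,x_1)=(x_0+x_1)/2$, and $T_X$ is not a line. Conditions (a) and (b) imply Theorem 3.9(iii) by Taylor's formula.

Conversely, assume Theorem 3.9(iii). By (M), each component of $\varphi$ is both semiconvex and semiconcave on $X\cap B_r$ for small $r$. It therefore has a Lipschitz gradient on the relative interior of this convex set [17, Corollary 3.3.8]. Whitney's extension theorem [18, Chapter VI] gives a $C^{1,1}$ extension. The bi-Lipschitz bound gives $|D\varphi(x)u|\ge c|u|$ on the relative interior for some $c>0$, and by continuity also at $0$. □

**Theorem 4.2** (rigidity on Riemannian manifolds) Let $M$ and $N$ be Riemannian manifolds with $\dim M\ge2$, and let $\varphi:M\to N$ be a bijection.

(i) The map $\varphi$ preserves tilt stability at $\bar x$ if and only if it is a $C^{1,1}$ diffeomorphism between neighborhoods of $\bar x$ and $\varphi(\bar x)$.

(ii) In that case, it preserves all moduli at $\bar x$ if and only if $D\varphi(\bar x)$ is a linear isometry.

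(iii) It preserves tilt stability and all moduli at every point if and only if it is a Riemannian isometry.

*Proof* Part (i) is Proposition 4.1 in normal coordinates. The two dimensions agree because $\varphi$ is bi-Lipschitz between neighborhoods. Part (ii) follows from Theorem 3.10, since $\operatorname{lip}\varphi=\|D\varphi(\bar x)\|$ and $\operatorname{lip}\psi=\|D\varphi(\bar x)^{-1}\|$. For (iii), a $C^1$ diffeomorphism with isometric derivative preserves distances, and it is then smooth by [14]. The converse is immediate. □

The following statements are direct cases of Proposition 4.1 and Theorem 3.10.

**Corollary 4.3** (embeddings, retractions and splitting) Let $M$ be a Riemannian manifold with $\dim M\ge2$, and let $\bar x\in M$.

(i) Let $\iota:M\to\mathbb R^k$ be injective. Riemannian tilt stability at $\bar x$ agrees with ambient tilt stability on $\iota(M)$ for all objectives if and only if $\iota$ is a $C^{1,1}$ embedding near $\bar x$ and $\iota^{-1}$ is continuous at $\iota(\bar x)$.

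(ii) Let $R$ be a $C^1$ map from a neighborhood of $0\in T_{\bar x}M$ to $M$, with $R(0)=\bar x$ and $DR(0)=\mathrm{Id}$. Replacing $\exp_{\bar x}$ by $R$ in Definition 1 gives the same notion if and only if $R$ is $C^{1,1}$ near $0$. The moduli then agree as well.

(iii) Let $c:M\to\mathbb R^k$ be any map. Tilt stability of $f$ at $\bar x$ agrees for all $f$ with tilt stability of the split problem $\min\{f(x):z=c(x)\}$ at $(\bar x,c(\bar x))$ if and only if $c$ is $C^{1,1}$ near $\bar x$.

Part (i) extends [1, Proposition A.1] to arbitrary objectives and supplies its converse.

Although the tilts in (1.2) come from the ambient manifold, the next theorem shows that tilt stability is intrinsic to a prox-regular feasible set. No assumption on the tangent cone is needed.

**Theorem 4.4** (tilt stability is intrinsic) Let $X\subset M$ and $Y\subset N$ be prox-regular at $\bar x$ and $\bar y$. Let $\varphi:X\to Y$ be a homeomorphism with $\varphi(\bar x)=\bar y$ that preserves the lengths of curves. Then $\varphi$ preserves tilt stability and all moduli at $\bar x$.

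*Proof* We may assume that $\bar x$ is not isolated. Embed $M$ and $N$ smoothly and isometrically in Euclidean spaces [19]. In normal coordinates, these embeddings satisfy (M) on $X$ and $Y$. They and their inverses have $\operatorname{lip}=1$. By Theorems 3.9 and 3.10, we may therefore assume that $X$ and $Y$ are prox-regular subsets of Euclidean spaces.

By Lemma A.2, any $x_0,x_1\in X$ near $0$ are joined in $X$ by a curve of length at most $\Delta(1+C\Delta^2)$, where $\Delta=|x_0-x_1|$. Hence $|y_0-y_1|\le\Delta(1+C\Delta^2)$. The same holds for $\psi$. Thus $\varphi$ is bi-Lipschitz near $0$, with $\operatorname{lip}\varphi=\operatorname{lip}\psi=1$, and
$$|y_0-y_1|^2=|x_0-x_1|^2+O(|x_0-x_1|^4).$$
Let $x=m(x_0,x_1)$ and $y=\varphi(x)$. Apply the last estimate to the three pairs among $x,x_0,x_1$. The parallelogram law gives
$$\Big|y-\frac{y_0+y_1}2\Big|^2=\frac{|y-y_0|^2+|y-y_1|^2}2-\frac{|y_0-y_1|^2}4=\Big|x-\frac{x_0+x_1}2\Big|^2+O(\Delta^4)=O(\Delta^4).$$
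This is (M), so Theorems 3.9 and 3.10 apply. □

We can also determine how much smoothness of the metric definition (1.2) needs.

**Proposition 4.5** (metrics of finite smoothness) For a metric of class $C^{2,1}$ on a smooth manifold, Definition 1 agrees with Euclidean tilt stability in every smooth chart. For each $\alpha\in(0,1)$, there is a $C^{2,\alpha}$ metric on $\mathbb R^2$ for which the two notions differ at the origin.

*Proof* For a $C^{2,1}$ metric, the geodesic vector field is $C^{1,1}$, and so is its flow. Hence $\exp_{\bar x}$ is a local $C^{1,1}$ diffeomorphism, and it satisfies Theorem 3.9(iii).

Now consider the metric $E(t)\,ds^2+dt^2$ with $E(t)=1+|t|^{2+\alpha}$. Its exponential map at the origin is a local $C^1$ diffeomorphism. The geodesic from the origin with initial velocity $(a,b)$ satisfies
$$E(t)\dot s=a,\qquad\ddot t=\frac{a^2E'(t)}{2E(t)^2},\qquad\dot t^{\,2}=b^2+a^2\Big(1-\frac1{E(t)}\Big).$$
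Fix $0<|a|<1$. For $b=0$ we have $t\equiv0$. For small $b>0$, the last equation gives $b\tau\le t(\tau)\le b\sinh\tau$ on $[0,1]$. The second equation then shows that $t(1)-b$ lies between two positive multiples of $b^{1+\alpha}$.

So the exponential map is not $C^{1,1}$ near $(a,0)$. Since $a$ can be arbitrarily small, Proposition 4.1 shows that this map does not preserve tilt stability at the origin. □

We close this section with four examples.

**Remark 2** (the line is a true exception) On $\mathbb R$, let $\varphi(x)=x+x^+$. This map and its inverse are increasing and linear on each half-line. Hence each sends the midpoint of two points into the corresponding set $\Pi$. By Theorem 3.9, $\varphi$ preserves tilt stability at $0$, although it violates (M).

**Remark 3** (one direction is not enough) Let $c:\mathbb R^n\to\mathbb R$ be convex with $c(0)=0$, and let $\varphi(x)=(1+c(x))x$. This map is bi-Lipschitz near $0$. Put $c_i:=1+c(x_i)$ and $\bar c:=1+c((x_0+x_1)/2)$. Convexity gives $\bar c/(c_0+c_1)\le\frac12$. So $z:=\bar c\,(y_0+y_1)/(c_0+c_1)$ lies in $\Pi$, and
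$$z-\varphi\Big(\frac{x_0+x_1}2\Big)=\frac{\bar c\,(c_0-c_1)}{2(c_0+c_1)}(x_0-x_1)=O(|x_0-x_1|^2).$$
Thus (P) holds, and $\varphi$ pulls back tilt stability. For $c=\|\cdot\|_1$ and $n\ge2$, it has points of nondifferentiability in every neighborhood of $0$.

**Remark 4** (smooth objectives do not detect the regularity) For $n\ge2$, let $\varphi(x)=(1+|x|^{1/2})x$. Both $\varphi$ and $\psi$ are $C^1$ with derivative $I$ at $0$, and their second derivatives are $O(|x|^{-1/2})$. If $g$ is $C^2$ and $\nabla g(0)=0$, then $g\circ\varphi$ and $g\circ\psi$ are $C^2$ with the same Hessian at $0$ as $g$. So tilt stability of $C^2$ functions is unaffected. Yet $\varphi$ is not $C^{1,1}$, so it does not preserve tilt stability.

**Remark 5** (singular feasible sets have more symmetries) Let $X=\{(s,t,u)\in\mathbb R^3:|t|\le s^2\}$. This set is prox-regular by Lemma A.1, and $T_X$ is a plane. Let $\varphi$ double the coordinate $t$ where $s>0$ and be the identity where $s\le0$. This map is bi-Lipschitz near $0$.

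If $x_0$, $x_1$ and $m(x_0,x_1)$ lie on one side of the plane $s=0$, then (M) follows from linearity. Otherwise, all three $t$-coordinates are $O(|x_0-x_1|^2)$, and (M) holds again. So $\varphi$ preserves tilt stability. It has no $C^1$ extension, because its derivative in $t$ jumps at $s=0$. Hence (M) cannot be replaced by $C^{1,1}$ extendability in Theorem 3.9.

## 5 Conclusions

We classified the bijections of a prox-regular feasible set that preserve tilt stability at a point. On Riemannian manifolds of dimension at least two, tilt stability depends only on the $C^{1,1}$ structure and determines it, while the moduli determine the metric. On prox-regular sets, both depend only on intrinsic lengths. Two cases lie outside our results: feasible sets that are not prox-regular, such as bounded-rank matrices at rank-deficient points, and parametrizations that are not injective.

## Appendix A

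The following facts are standard [10, 13]. We include proofs for completeness.

**Lemma A.1** Let $X$ be locally closed at $0\in X$. Then $X$ is prox-regular at $0$ if and only if $\operatorname{dist}((x_0+x_1)/2,X)\le K|x_0-x_1|^2$ for some $K$ and all $x_0,x_1\in X$ near $0$. In that case $T_X$ is convex, and $\operatorname{dist}(s\zeta,X)=o(s)$ as $s\downarrow0$ for every $\zeta\in T_X$.

*Proof* Assume (2.1). Let $z=(1-t)x_0+tx_1$ with $t\in[0,1]$, and let $d=\operatorname{dist}(z,X)$. Add (2.1) for $x'=x_0,x_1$ with weights $1-t$ and $t$. This gives $d^2\le K_0d\,(d^2+t(1-t)|x_0-x_1|^2)$. So near $0$,
$$d\le2K_0\,t(1-t)|x_0-x_1|^2 . \tag{A1}$$

Conversely, assume the midpoint bound. Suppose that $z$ has two distinct nearest points $x_0,x_1$ at distance $d$. Then
$$d\le\sqrt{d^2-|x_0-x_1|^2/4}+K|x_0-x_1|^2\le d-\Big(\frac1{8d}-K\Big)|x_0-x_1|^2,$$
which is impossible for small $d$. So nearest points are unique near $0$, and $X$ is prox-regular.

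Let $\zeta=\lim x_j/s_j\in T_X$. Applying (A1) to the pair $0,x_j$ gives
$$\limsup_{s\downarrow0}\frac{\operatorname{dist}(s\zeta,X)}s\le\Big|\zeta-\frac{x_j}{s_j}\Big|+\frac{2K_0|x_j|^2}{s_j},$$
and the right side tends to $0$. Convexity of $T_X$ follows by applying (A1) to points of $X$ of the form $s\zeta_0+o(s)$ and $s\zeta_1+o(s)$. □

**Lemma A.2** If $X$ is prox-regular at $0$, then any $x_0,x_1\in X$ near $0$ are joined by a curve in $X$ of length at most $\Delta(1+C\Delta^2)$, where $\Delta=|x_0-x_1|$.

*Proof* Replace a short chord of length $l$ by the two chords through the midpoint in $X$. By (2.2), each new chord has length at most $2l/3$. By the parallelogram law, their total length is at most $(l^2+4K^2l^4)^{1/2}\le l(1+2K^2l^2)$.

Repeat this subdivision, starting from the chord $[x_0,x_1]$. All the resulting polygons have length at most
$$\Delta\prod_{j\ge0}\big(1+2K^2(4/9)^j\Delta^2\big)\le\Delta(1+C\Delta^2),$$
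so they stay near $0$. With the dyadic parametrization, they converge uniformly. The limit curve lies in $X$ by local closedness, and it obeys the same length bound. □
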